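\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cls}[1]{\mathsf{#1}}
\newcommand{\Maj}{\mathsf{Majority}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\nm}[1]{\mathrm{#1}}

\title{Majority-closed integer point sets:\\
three variables per inequality and $\Sigma^1_1$-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset of $\Z^n$ is majority-closed if it is closed under at least one majority operation on $\Z$. The integer solution set of a linear system with two variables per inequality always has this property. We prove that with three variables per inequality, and all coefficients in $\{0,\pm1\}$, the property is undecidable, and in fact $\Sigma^1_1$-complete. This holds for one fixed finite system in a fixed, large dimension: the input consists only of a lower and an upper bound on the first variable.

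Some of the resulting sets are closed under a majority operation but under no hyperarithmetical one. Others are not majority-closed, although every set primitively positively definable from them is $2$-decomposable. The majority-closed sets are thus exceptional in the hierarchy of Kimura, Makino, Yamada, and Yoshizumi. For finite systems with integer coefficients, membership in every other class of that hierarchy is decidable. Among arbitrary subsets of $\Z^n$, $n\ge2$, they form the only class of the hierarchy that is not Borel.
\end{abstract}

\noindent\emph{Keywords:} majority operation, polymorphism, integer linear system, $2$-decomposability, undecidability.

\section{Introduction}

Sets of integer vectors can be classified by the inequalities that define them, by their convexity properties, or by the operations that preserve them. Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY26} place the resulting classes in a single hierarchy. One of its branches is
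\[
\cls{UTVPI}\subsetneq\cls{TVPI}\subsetneq\cls{Median}
\subsetneq\Maj\subsetneq\cls{2Dec}.
\]
The first two classes are defined by (unit) two-variable-per-inequality systems, and the last consists of the sets determined by their two-coordinate projections. The class $\Maj$ consists of the sets closed under \emph{some} majority operation.

In two theorems of~\cite{KMYY26}, this quantifier over operations disappears. If $S$ is integrally convex, or if its two-coordinate projections are closed-hole-free, then $S\in\Maj$ is equivalent to $2$-decomposability, and the median is always a witness \cite[Theorem~4.2 and Corollary~3.10]{KMYY26}. The quantifier is also harmless over a finite domain, where the existence of a majority polymorphism can be tested in polynomial time \cite[Corollary~3.11]{CL17}. This suggests the following question.
\begin{quote}
Given finitely many linear inequalities, can one tell whether their integer solution set is closed under some majority operation?
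\end{quote}
With two variables per inequality, the set always is. We show that with three, the problem is as hard as its definition allows.

\subsection*{Main results}

Call a finite system with integer data \emph{3VPI} if each inequality has at most three nonzero coefficients, and \emph{U3VPI} if, moreover, these coefficients are $\pm1$. Our results fall into three parts, of which (a) is the principal one.

\medskip\noindent(a): Recognition of majority-closedness.
We construct one U3VPI system whose integer solution set $S\subseteq\Z^n$ is majority-closed, and for which the problem
\[
\text{given } a,b\in\Z, \text{ is } \{x\in S: a\le x_1\le b\}\text{ majority-closed?}
\]
is $\Sigma^1_1$-complete (Theorem~\ref{thm:main}). The problem is therefore undecidable and lies outside the arithmetical hierarchy. We do not compute or optimize $n$.

\medskip\noindent(b): Witnesses and local criteria.
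For some $a,b$, the set in (a) has a majority polymorphism but no hyperarithmetical one, and in particular no computable one. For other $a,b$, it has no majority polymorphism, although everything primitively positively definable from it is $2$-decomposable. Over finite domains, the latter condition characterizes majority-closedness~\cite{BP75,JCC98}. Thus that characterization fails for integer points of rational polyhedra.

\medskip\noindent(c): Comparison with the other classes.
For finite systems with integer data, membership in each other class of the hierarchy is decidable (Proposition~\ref{prop:dec}). For arbitrary subsets of $\Z^n$, $n\ge2$, each other class is Borel, whereas $\Maj$ is complete analytic (Theorem~\ref{thm:borel}).

\medskip
To prove (a), we build a set whose majority polymorphisms encode the solutions of finitely many functional rules on $\N^3$. The rules simulate register machines, and an unbounded choice of function values expresses the quantifier ``for all sufficiently large $k$''. The main difficulty is that a polyhedron repeats each constraint periodically. The intended computation therefore comes with infinitely many unintended copies, which our inequalities couple to it. A sparse coding keeps these copies from interfering.

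\subsection*{Related work}

Chen and Larose~\cite{CL17} study the recognition of polymorphisms of explicitly given finite structures. Bodirsky, Pinsker, and Tsankov~\cite{BPT13} obtain decidability results for reducts of finitely bounded ordered homogeneous Ramsey structures. Undecidability is known for metaproblems of promise constraint satisfaction~\cite{Lar25} and for homomorphism problems between definable structures~\cite{KLOT16}. There are also undecidability results for the termination of integer linear constraint loops~\cite{Loop1,Loop2}. We know of no earlier work on recognizing majority polymorphisms of integer points of polyhedra.

Several ingredients are borrowed. Encoding a computation in a homomorphism from a product of structures is an idea of Willard~\cite{Wil10}, developed by ten Cate and Dalmau~\cite{tCD}. Their reductions use tilings, whereas our target structure must itself have a majority polymorphism. Storing registers as exponents of primes is due to Minsky~\cite{Min67}, and the simulation by periodic multiplications follows Conway~\cite{Con72}. Reductions from ill-founded trees to finitely described problems appear in the work of Harel~\cite{Har86} and of Kuske and Lohrey~\cite{KL10}.

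\subsection*{Organization of the paper}

Section~\ref{sec:prelim} collects definitions and known results. Section~\ref{sec:rules} translates functional rules into U3VPI systems. Section~\ref{sec:main} constructs the rules and proves (a) and (b). Section~\ref{sec:hier} proves (c).

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $\one=(1,1,1)$, and $\oplus$ denotes addition modulo~$2$. An equation counts as two inequalities.

\subsection{Classes of integer point sets}

A \emph{majority operation} is a map $g:\Z^3\to\Z$ with $g(x,x,y)=g(x,y,x)=g(y,x,x)=x$. An operation is a \emph{polymorphism} of $S\subseteq\Z^n$ if $S$ is closed under its componentwise application.

For $n\ge2$, the hierarchy of~\cite{KMYY26} consists of the following classes, together with the class of all sets.
\begin{itemize}
\item $\cls{Linear}$ consists of the integer solution sets of possibly infinite linear systems. These are the closed-hole-free sets, meaning those with $S=\overline{\conv}(S)\cap\Z^n$. The hole-free sets, $\cls{HF}$, are those with $S=\conv(S)\cap\Z^n$.
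\item $\cls{TVPI}$, $\cls{UTVPI}$, $\cls{DC}$, and $\cls{SVPI}$ are the subclasses of $\cls{Linear}$ given by two-variable inequalities, by two-variable inequalities with coefficients in $\{0,\pm1\}$, by difference constraints and bounds, and by bounds alone.
\item $\cls{Median}$, $\cls{DMP}$, and $\Maj$ consist of the sets closed under the median, under the directed midpoint (which rounds $(x+y)/2$ toward $x$), and under some majority operation.
\item $\cls{2Dec}$ consists of the \emph{$2$-decomposable} sets: $x\in S$ whenever $\pi_W(x)\in\pi_W(S)$ for every projection $\pi_W$ onto two coordinates.
\item $\cls{IC}$ consists of the integrally convex sets. By \cite[Theorem~2.1]{MT23}, these are the sets in which the midpoint $c$ of any two points lies in the convex hull of $\{z\in S:\|z-c\|_\infty<1\}$.
\end{itemize}

\begin{proposition}[{\cite[Theorems 2.8, 3.9, 4.2, 4.9, and Proposition 5.1]{KMYY26}}]\label{prop:known}
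We have $\cls{TVPI}\subseteq\cls{Median}\subseteq\Maj\subseteq\cls{2Dec}$. Moreover, for $S\subseteq\Z^n$:
\begin{enumerate}
\item[\rm(i)] $S\in\cls{SVPI}$ if and only if $S$ contains the integer box spanned by any two of its points.
\item[\rm(ii)] $S\in\cls{DC}$ if and only if $S$ is closed under $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$.
\item[\rm(iii)] $S\in\cls{UTVPI}$ if and only if $S\in\cls{DMP}\cap\cls{Median}$.
\item[\rm(iv)] $S\in\cls{TVPI}$ if and only if $S$ equals
\[
\Psi(S)=\{x\in\Z^n:\pi_W(x)\in\overline{\conv}(\pi_W(S))\text{ whenever }|W|=2\}.
\]
\end{enumerate}
\end{proposition}

A set is \emph{primitively positively definable} from $S$ if it is defined by a formula built from $S$ and equality using conjunction and existential quantification. Every polymorphism of $S$ preserves every such set. We regard subsets of $\Z$ as $2$-decomposable.

\subsection{Computability}

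A set of integers is $\Sigma^1_1$ if it is defined by an existential quantifier over functions followed by an arithmetical condition. Hardness refers to computable many-one reductions. The hyperarithmetical functions include the computable ones and are closed under arithmetical definitions. We use three standard facts.

\medskip\noindent\textbf{(F1)} Presburger arithmetic, the first-order theory of $(\Z,+,\le,0,1)$, is decidable.

\medskip\noindent\textbf{(F2)} There is a uniformly computable sequence of nonempty trees $\mathcal T_e\subseteq\N^{<\N}$ such that $\{e:\mathcal T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete, and some $\mathcal T_e$ has an infinite branch but no hyperarithmetical one. The Kleene--Brouwer order of $\mathcal T_e$ is a linear order, computable uniformly in $e$. It has an infinite descending sequence if and only if $\mathcal T_e$ has an infinite branch, and a branch is obtained arithmetically from any such sequence. See \cite[Chapter~16]{Rog67}.

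\medskip\noindent\textbf{(F3)} A \emph{register machine} has finitely many states and finitely many registers with values in $\N$. At each nonhalting state, it either increments a register, or branches on whether a register is zero and decrements it if it is not. For computable $f:\N\to\N$ and $\varepsilon:\N\to\{0,1\}$, there is a machine with halting states $q_0,q_1$ which, started on $(v,0,\dots,0)$, halts in $q_{\varepsilon(v)}$ with $(f(v),0,\dots,0)$. See~\cite{Min67}.

\section{From functional rules to linear systems}\label{sec:rules}

We first allow different majority operations in different coordinates, and show that this freedom can be removed. We then describe the relations that 3VPI systems can express, and use them to encode rules.

\subsection{Sorts and their removal}

A set $T\subseteq\Z^d$ is \emph{sorted} if each coordinate $i$ is assigned a sort $s(i)$. A \emph{majority family} of $T$ is a family $(g_s)$ of majority operations, one for each sort, such that $(g_{s(i)}(x_i,y_i,z_i))_i\in T$ for all $x,y,z\in T$.

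\begin{lemma}\label{lem:sorts}
Let $T$ be a sorted set defined by a 3VPI system. There are a set $S$ defined by a U3VPI system and a bijection $\iota:T\to S$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\iota(x)_1=Px_1+o$ for fixed integers $P>0$ and $o$.
\item[\rm(ii)] A subset $T'\subseteq T$ has a majority family if and only if $\iota(T')\in\Maj$. A majority family of $T'$ is computable from any majority polymorphism of $\iota(T')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\ge1$ bound the absolute values of the coefficients, and let $\sigma$ be the number of sorts. Choose $q=2^r$ with $\sigma(3r+3+A)\le q-1$. The numbers $q-1,q,q+1$ are pairwise coprime. Let $P$ be their product, and put
\[
\mathcal K=\{2^jP/t: 0\le j\le r,\ t\in\{q-1,q,q+1\}\}\cup\{P,2P,\dots,AP\}.
\]
Replace each variable $x$ by variables $x^{[k]},\tilde x^{[k]}$ for $k\in\mathcal K$, subject to
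\[
\tilde x^{[k]}=x^{[k]},\qquad
x^{[k]}+\tilde x^{[l]}=x^{[k+l]}\quad\text{whenever }k,l,k+l\in\mathcal K .
\]
Repeated doubling gives $x^{[qP/t]}=q\,x^{[P/t]}$. Since $qP/(q-1)=P+P/(q-1)$ and $qP/(q+1)+P/(q+1)=P$, we obtain $x^{[P]}=t\,x^{[P/t]}$ for all three values of $t$. Hence $P$ divides $x^{[P]}$, and the integer solutions are exactly $x^{[k]}=\tilde x^{[k]}=kx$ with $x\in\Z$.

Multiply each original inequality by $P$, and replace each term $\pm kPx$ by $\pm x^{[kP]}$. The system is now U3VPI.

Choose distinct offsets $o(s,k)\in\{0,\dots,q-2\}$, one for each sort $s$ and each $k\in\mathcal K$. For $x$ of sort $s$, translate $x^{[k]}$ and $\tilde x^{[k]}$ by $o(s,k)$. This changes only right-hand sides. We obtain $S$ and $\iota$, where every coordinate of $\iota(x)$ has the form $\eta_{s(i),k}(x_i)$ with $\eta_{s,k}(z)=kz+o(s,k)$. Listing $x_1^{[P]}$ first gives (i).

Each member of $\mathcal K$ is divisible by two of $q-1,q,q+1$. Any two members thus share one of these divisors, and distinct offsets are incongruent modulo it. Hence the injections $\eta_{s,k}$ have pairwise disjoint ranges.

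Given a majority family of $T'$, set
\[
g(\eta_{s,k}(a),\eta_{s,k}(b),\eta_{s,k}(c))=\eta_{s,k}(g_s(a,b,c)),
\]
and let $g$ be the median on all other triples. This is a majority polymorphism of $\iota(T')$. Conversely, given such a polymorphism $g$, let $g_s(a,b,c)$ be the $\eta_{s,P}$-preimage of $g(\eta_{s,P}(a),\eta_{s,P}(b),\eta_{s,P}(c))$ if it exists, and the median otherwise. Each $g_s$ is a majority operation. Reading the coordinates $x_i^{[P]}$ shows that $(g_s)$ preserves $T'$.
\end{proof}

\subsection{Quasi-linear functions}

A function $\psi:\Z\to\Z$ is \emph{quasi-linear} if $\psi(w+m)-\psi(w)$ is constant for some $m\ge1$. An injective function of a variable can be added as a variable of a new sort, because a majority operation can be transported along an injection. For this reason we need definitions in which \emph{every} extra variable is injective.

\begin{lemma}\label{lem:quasi}
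For every injective quasi-linear $\psi$, there is a 3VPI system whose integer solutions are the vectors $(w,\psi_1(w),\dots,\psi_d(w))$, $w\in\Z$, where each $\psi_i$ is injective and $\psi_d=\psi$.
\end{lemma}

\begin{proof}
Put $a_j=\psi(m-j)-\psi(m-j-1)$ for $0\le j<m$. Comparing increments and values at $0$ gives
\[
\psi(w)=\psi(0)+\sum_j a_j\lfloor (w+j)/m\rfloor .
\]
The inequalities $0\le (m+1)w+j-mu_j\le m-1$ define $u_j=w+\lfloor(w+j)/m\rfloor$, whose increments are $1$ or $2$. With $C=1+2\sum_j|a_j|$, add the equations
\[
v_0=Cw,\qquad v_{j+1}=v_j+a_ju_j,\qquad
y=\psi(0)+v_m-\Bigl(C+\sum_ja_j\Bigr)w .
\]
All $u_j$ and $v_j$ are strictly increasing in $w$, and $y=\psi(w)$.
\end{proof}

\begin{lemma}\label{lem:lines}
Let $R=\{(e_k+My,\ e'_k+M'y):1\le k\le d,\ y\in\N\}$, where $M,M'\ge1$, the $e_k$ are distinct modulo $M$, and the $e'_k$ are distinct modulo $M'$. Then $R=\{(w,w'):\psi(w)=\psi'(w')\ge1\}$ for some injective quasi-linear $\psi,\psi'$.
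\end{lemma}

\begin{proof}
Extend the two lists to complete residue systems $e_1,\dots,e_M$ and $e'_1,\dots,e'_{M'}$, and let $L=M+M'$. For $y\in\Z$, set $\psi(e_k+My)=Ly+k$. Set $\psi'(e'_k+M'y)=Ly+k$ if $k\le d$, and $\psi'(e'_k+M'y)=Ly+M+k$ otherwise.
\end{proof}

\subsection{Rules and majority families}

Fix a finite set of \emph{names}, each declared \emph{lower} or \emph{upper}. Each name $s$ stands for an unknown function
\[
h_s=(\alpha_s,z_s):\N^3\to\{0,1\}\times\N .
\]
We allow three kinds of \emph{rules}.
\begin{description}
\item[Transport.] The data are names $s,s'$, both lower or both upper, integers $m,m'\ge1$, vectors $d,d'\in\N^3$, and bits $\epsilon,\mu$. For all $y\in\N^3$, with $x=d+my$ and $x'=d'+m'y$, we require
\[
\alpha_{s'}(x')=\alpha_s(x)\oplus\epsilon,\qquad
z_{s'}(x')=\frac{m'}{m}\,z_s(x)+\mu\,\alpha_s(x).
\]
\item[Comparison.] For a lower name $s$ and an upper name $s'$, we require $z_s(x)\le z_{s'}(x')$ whenever $x\le x'$ componentwise.
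\item[Point.] For a name $s$ and $\tau\in\N$, we require $h_s(\tau\one)=(1,\tau)$.
\end{description}

\begin{proposition}\label{prop:rules}
Let $\mathcal R$ be a finite set of rules and $s^*$ a name. There is a sorted set $T$, defined by a 3VPI system, with the following properties.
\begin{enumerate}
\item[\rm(i)] If $\mathcal R$ has a solution, then $T$ has a majority family.
\item[\rm(ii)] For $\tau\in\N$, the set $T_\tau=\{x\in T:5\tau+1\le x_1\le5\tau+4\}$ has a majority family if and only if $\mathcal R$ has a solution with $h_{s^*}(\tau\one)=(1,\tau)$. Such a solution is computable from any majority family of $T_\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Relations.} Write each element of $\N$ as $\langle\kappa,z\rangle=5z+\kappa$, with \emph{label} $\kappa\in\{0,\dots,4\}$ and \emph{height} $z$. Split $\N$ into four \emph{blocks}. The block $D$ contains the elements with label $0$ or $1$. For $\ell=1,2,3$, the block $A_\ell$ contains those with label $\ell+1$.

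Let $\chi_\ell(w)$ be $1$ if $w\equiv\ell+1\pmod 5$, and $0$ otherwise. The function $2w+\chi_\ell(w)$ is injective and quasi-linear. Lemma~\ref{lem:quasi} and one further equation therefore define $\chi_\ell(w)$.

To a transport rule we associate the relation consisting of the pairs
\begin{align*}
&(\langle\ell+1,d_\ell+my\rangle,\ \langle\ell+1,d'_\ell+m'y\rangle)
&&(\ell=1,2,3,\ y\in\N),\\
&(\langle\alpha,z\rangle,\ \langle\alpha\oplus\epsilon,z'\rangle)
&&(\alpha\in\{0,1\},\ z,z'\in\N,\ z'=\tfrac{m'}m z+\mu\alpha).
\end{align*}
With $\gamma=\gcd(m,m')$, the second line is parametrized by $z=mt/\gamma$ and $z'=m't/\gamma+\mu\alpha$, where $t\in\N$. Splitting $t$ modulo $\gamma$ shows that the relation has the form in Lemma~\ref{lem:lines}, with $M=5m$ and $M'=5m'$.

To a comparison rule we associate the pairs $(w,w')$ that lie in a common block and for which the height of $w$ is at most that of $w'$. This relation is defined by
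\[
w,w'\ge0,\qquad w\le w'+1,\qquad \chi_\ell(w)=\chi_\ell(w')\quad(\ell=1,2,3).
\]
To a point rule we associate the interval
\[
[5\tau+1,5\tau+4]=\{\langle1,\tau\rangle,\langle2,\tau\rangle,\langle3,\tau\rangle,\langle4,\tau\rangle\}.
\]

\emph{The set $T$.} We let $T$ be the Cartesian product of the following nonempty factors, written in disjoint variables.
\begin{itemize}
\item The first factor is $\N$, with variable $x_1$ of sort $s^*$.
\item For each name $s$, there is a factor with a variable $w\ge0$ of sort $s$ and variables equal to $\chi_1(w),\chi_2(w),\chi_3(w)$.
\item For each rule, there is a factor with one or two variables ranging over its relation. Their sorts are the names in the rule.
\end{itemize}
Call the variables whose sorts are names \emph{principal}. By Lemmas~\ref{lem:quasi} and~\ref{lem:lines}, each factor is defined by a 3VPI system in which every other variable is a function of one principal variable $w$. This function is either some $\chi_\ell(w)$ or injective. Give all variables of the first type one new sort, and each variable of the second type a sort of its own.

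Passing to $T_\tau$ turns the first factor into the relation of the point rule for $s^*$ and $\tau$. A family preserves a product of nonempty sets exactly when it preserves each factor. So it suffices to relate solutions of rules to preservation of factors.

\emph{From a majority family to a solution.} For $x\in\N^3$, let
\[
w=g_s(\langle2,x_1\rangle,\langle3,x_2\rangle,\langle4,x_3\rangle).
\]
The factor of the name $s$ shows that $w\ge0$, and that each $\chi_\ell(w)$ is the majority of one $1$ and two $0$'s. Thus $w\in D$. Define $h_s(x)$ by $w=\langle\alpha_s(x),z_s(x)\rangle$.

For any rule, apply the family to three tuples of its relation, taken from $A_1$, $A_2$, and $A_3$ in this order. The result is a tuple of the relation with entries in $D$. This is precisely what the rule requires.

\emph{From a solution to a majority family.} For a name $s$, let $g_s$ be the median if some argument is negative. On $\N^3$, define it as follows.
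\begin{enumerate}
\item If all three labels agree, return the median.
\item If all arguments lie in $D$ but their labels do not all agree, consider the two with equal labels. Return the smaller if $s$ is lower, and the larger if $s$ is upper.
\item If exactly two arguments lie in the same block, return the first of those two.
\item If the arguments lie in three different blocks, one of which is $D$, return the argument in $D$.
\item If the arguments are $\langle2,x_1\rangle,\langle3,x_2\rangle,\langle4,x_3\rangle$ in some order, return $\langle\alpha_s(x),z_s(x)\rangle$.
\end{enumerate}
This is a majority operation, and it preserves $\N$. Its value lies in $A_\ell$ exactly when at least two arguments do. The median therefore serves for the sort of the variables $\chi_\ell(w)$. For an injective function of a principal variable of sort $s$, transport $g_s$ along that function and use the median elsewhere.

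It remains to check the relations of the rules. The entries of each tuple lie in a common block. So in case~5 preservation is the rule itself, and in cases~3 and~4 one of the three given tuples is returned. We are left with three tuples in a single block.

For a point rule, the operation returns one of its arguments. A transport relation permutes the labels and is strictly increasing on each label. As $s$ and $s'$ are of the same kind, $g_s$ and $g_{s'}$ return the two entries of the same pair.

For a comparison rule, both outputs stay in the block. The minimum of two of three numbers is at most their median, and the maximum is at least their median. Hence the lower output has height at most the median of its input heights, and the upper output has height at least the median of its input heights. Monotonicity of the median finishes the proof.
\end{proof}

\section{Recognition of majority-closedness}\label{sec:main}

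For $S\subseteq\Z^n$, write $S[a,b]=\{x\in S:a\le x_1\le b\}$.

\begin{theorem}[Majority-closedness of U3VPI sets]\label{thm:main}
There are an integer $n$ and a majority-closed set $S\subseteq\Z^n$, defined by a U3VPI system, for which the following statements hold.
\begin{enumerate}
\item[\rm(i)] The set $\{(a,b)\in\Z^2:S[a,b]\in\Maj\}$ is $\Sigma^1_1$-complete.
\item[\rm(ii)] Some $S[a,b]$ has a majority polymorphism but no hyperarithmetical one.
\item[\rm(iii)] Some $S[a,b]$ has no majority polymorphism, although every set primitively positively definable from it is $2$-decomposable.
\end{enumerate}
\end{theorem}

Since $S$ is $2$-decomposable, so is every $S[a,b]$. The hardness in (i) thus lies entirely in the gap between $\Maj$ and $\cls{2Dec}$.

The proof has three ingredients. The first is a hard problem whose conditions need only hold eventually. The second is a set of rules that adds a large multiple of $\alpha_s(x)$ to $z_s(x)$. The third lets a register machine choose the bit to be added.

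\subsection{Stable sets}

Given $\rho:\N^2\to\N$, call $U\subseteq\N\setminus\{0\}$ \emph{stable} if, for each $i\in U$, we have $\rho(i,k)\in U$ for all sufficiently large $k$.

\begin{lemma}\label{lem:stable}
There is a computable $\rho$ for which a largest stable set $U^*$ exists and is $\Sigma^1_1$-hard. Moreover, some element of $U^*$ lies in no hyperarithmetical stable set.
\end{lemma}

\begin{proof}
Identify the disjoint union of the trees in (F2) computably with $\N\setminus\{0\}$. Write $j\prec i$ if $j$ and $i$ lie in the same tree and $j$ precedes $i$ in its Kleene--Brouwer order. Let $\rho(i,k)$ be the $\prec$-largest $j\in\{1,\dots,k\}$ with $j\prec i$, and let it be $0$ if there is no such $j$. In particular, $\rho(0,k)=0$.

Let $U^*$ be the set of elements at which an infinite $\prec$-descending sequence starts. If $i\in U^*$, choose $j\prec i$ in $U^*$. For $k\ge j$ we have $\rho(i,k)\succeq j$, and so $\rho(i,k)\in U^*$. Thus $U^*$ is stable.

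Conversely, let $U$ be stable and $i\in U$. Searching for $k$ with $\rho(i,k)\in U$ finds an element of $U$ below $i$. Repeating the search computes from $U$ an infinite descending sequence starting at $i$. Hence $U\subseteq U^*$. The root of a tree is its largest element, so it lies in $U^*$ exactly when the tree has an infinite branch. Both remaining assertions now follow from (F2).
\end{proof}

\subsection{Amplification of a bit}

Call $x\in\N^3$ a \emph{node} if $x_1\ge1$, and let $\nu(x)$ be the exponent of $2$ in $x_1$. Fix distinct vectors $\delta_1,\dots,\delta_{22}\in\{0\}\times\{0,\dots,4\}^2$. If $x$ is a node and $x_1$ is even, its \emph{children} are
\[
x^{(c)}=\lfloor 11x/2\rfloor+\delta_c\qquad(1\le c\le22),
\]
where the floor is taken componentwise. Note that $\nu(x^{(c)})=\nu(x)-1$.

Consecutive values of $\lfloor 11t/2\rfloor$ differ by at least $5$, so the map $(x,c)\mapsto x^{(c)}$ is injective. A parent has a smaller first coordinate than its children. The nodes therefore split into finite rooted trees, and every node with $11\nmid x_1$ is a root.

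Write $\lambda\cdot(\alpha,z)=(\alpha,\lambda z)$. For two names $\nm{in}$ and $\nm{out}$ of the same kind, impose the following conditions at each node $x$:
\begin{equation}\label{eq:amp}
\begin{aligned}
h_{\nm{in}}(x^{(1)})&=\tfrac{11}2\cdot h_{\nm{in}}(x)&&(x_1\text{ even}),\\
h_{\nm{in}}(x^{(c+1)})&=h_{\nm{out}}(x^{(c)})&&(x_1\text{ even},\ 1\le c<22),\\
h_{\nm{out}}(x^{(22)})&=\tfrac{11}2\cdot h_{\nm{out}}(x)&&(x_1\text{ even}),\\
h_{\nm{out}}(x)&=(\alpha_{\nm{in}}(x),\ z_{\nm{in}}(x)+\alpha_{\nm{in}}(x))&&(x_1\text{ odd}).
\end{aligned}
\end{equation}
These are finitely many transport rules. Indeed, every node is $x=d+2y$ with $d\in\{1,2\}\times\{0,1\}^2$ and $y\in\N^3$. If $d_1=2$, then $x^{(c)}=d^{(c)}+11y$.

\begin{lemma}\label{lem:amp}
In every solution of \eqref{eq:amp} and at every node $x$,
\[
h_{\nm{in}}(x)=(\alpha,z)\quad\Longrightarrow\quad
h_{\nm{out}}(x)=(\alpha,\ z+4^{\nu(x)}\alpha).
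\]
Any choice of $h_{\nm{in}}$ at the roots with $2^{\nu(x)}$ dividing $z_{\nm{in}}(x)$ extends to a solution.
\end{lemma}

\begin{proof}
We use induction on $v=\nu(x)$. The case $v=0$ is the last line of \eqref{eq:amp}. For $v\ge1$, the first two lines and the induction hypothesis give
\[
h_{\nm{in}}(x^{(c)})=\bigl(\alpha,\ \tfrac{11}2z+(c-1)4^{v-1}\alpha\bigr),\qquad
h_{\nm{out}}(x^{(22)})=\bigl(\alpha,\ \tfrac{11}2(z+4^v\alpha)\bigr).
\]
The third line yields the first assertion.

If $2^v$ divides $z$, then $2^{v-1}$ divides each $\tfrac{11}2z+(c-1)4^{v-1}\alpha$. The same formulas thus define an integral solution recursively on each tree. Distinct trees share no condition.
\end{proof}

\subsection{Simulation of a register machine}

\begin{lemma}\label{lem:module}
Let $f:\N\to\N$ and $\varepsilon:\N\to\{0,1\}$ be computable. There is an odd $Q_0>1$ such that, for every positive odd multiple $Q$ of $Q_0$, some finite set of transport rules has the following properties. Its names are all lower or all upper, as desired, and include $\nm{pos}$, $\nm{neg}$, and $\nm{port}$.
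\begin{enumerate}
\item[\rm(i)] In every solution, $h_{\nm{neg}}(x)=(\alpha_{\nm{pos}}(x)\oplus1,\ z_{\nm{pos}}(x))$ at each node $x$. Moreover, if $h_{\nm{pos}}(2^{f(v)}\one)=(\alpha,\ 2^{f(v)}c)$ with $c$ rational, then
\[
z_{\nm{port}}(2^v\one)=2^vc+4^v(\alpha\oplus\varepsilon(v)).
\]
\item[\rm(ii)] For arbitrary functions $\beta:\N\to\{0,1\}$ and $c:\N^2\to\N$, there is a solution such that, for all $K\ge1$ coprime to $2Q$,
\begin{align*}
h_{\nm{pos}}(x)&=(\beta(i),\ c(i,K)\,x_1)&&\text{if }x_1=2^iK,\\
z_{\nm{port}}(x)&=c(f(v),K)\,x_1+4^v\bigl(\beta(f(v))\oplus\varepsilon(v)\bigr)&&\text{if }x_1=2^vK.
\end{align*}
The values $h_{\nm{port}}(x)$ with $\gcd(x_1,Q)>1$ occur in no rule.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a machine as in (F3), with $r$ registers and initial state $\nm{start}$. Let $p_1=2,p_2,\dots,p_r$ be the first $r$ primes, and put $Q_0=11p_2\cdots p_r$. View a state $q$ and an integer $u\ge1$ as a configuration in which register $j$ holds the exponent of $p_j$ in $u$. A step that uses register $j$ takes $(q,u)$ to $(q',\lambda u)$ with $\lambda\in\{p_j,1,1/p_j\}$. Here $q'$ and $\lambda$ depend only on $q$ and on $u$ modulo $p_j$.

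The names are the states together with $\nm{in}$, $\nm{out}$, and $\nm{port}$. We set $\nm{pos}=q_0$ and $\nm{neg}=q_1$. Impose \eqref{eq:amp} and the following conditions at each node $x$:
\begin{itemize}
\item $h_{q'}(\lambda x)=\lambda\cdot h_q(x)$, if a step takes $(q,x_1)$ to $(q',\lambda x_1)$ and $\lambda x\in\N^3$;
\item $h_{\nm{neg}}(x)=(\alpha_{\nm{pos}}(x)\oplus1,\ z_{\nm{pos}}(x))$;
\item $h_{\nm{in}}(x)=h_{\nm{start}}(x)$ and $h_{\nm{port}}(x)=h_{\nm{out}}(x)$, if $\gcd(x_1,Q)=1$.
\end{itemize}
Splitting into residue classes expresses these as finitely many transport rules.

For (i), follow the run from $(\nm{start},2^v)$ to $(q_{\varepsilon(v)},2^{f(v)})$. Along its configurations $(q,u)$, both $\alpha_q(u\one)$ and $z_q(u\one)/u$ are constant. Hence $h_{\nm{start}}(2^v\one)=(\alpha\oplus\varepsilon(v),\ 2^vc)$, and Lemma~\ref{lem:amp} gives the formula.

For (ii), let $x$ be a node and $q$ a state. If the run from $(q,x_1)$ halts in $(q_e,2^iK)$ with $K$ odd, set
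\[
h_q(x)=(\beta(i)\oplus e,\ c(i,K)\,x_1).
\]
If it does not halt, set $h_q(x)=(0,0)$. The two ends of a step have the same outcome, so the first two conditions hold.

A node with $\gcd(x_1,Q)=1$ is a root, and $2^{\nu(x)}$ divides $z_{\nm{start}}(x)$. Put $h_{\nm{in}}=h_{\nm{start}}$ at these roots and $h_{\nm{in}}=(0,0)$ at all other roots. Extend by Lemma~\ref{lem:amp}, define $h_{\nm{port}}$ by the third condition, and set all remaining values to $(0,0)$. For $K$ coprime to $2Q$, the run from $(\nm{start},2^vK)$ ends in $(q_{\varepsilon(v)},2^{f(v)}K)$. This gives the stated values.
\end{proof}

\subsection{Proof of the main theorem}

Take $\rho$ and $U^*$ from Lemma~\ref{lem:stable}. Fix a computable bijection $(i,k,e)\mapsto[i,k,e]$ from $\N\times\N\times\{0,1\}$ onto the powers of two $\{1,2,4,\dots\}$. Define computable functions $f^-,f^+,\varepsilon$ by the following table.
\[
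\begin{array}{l|ccc}
v & f^-(v) & f^+(v) & \varepsilon(v)\\\hline
{[i,k,0]} & i & 2i & 0\\
{[i,k,1]} & \rho(i,k) & 2i & 1\\
\text{not a power of two} & 0 & 2v+1 & 0
\end{array}
\]
Apply Lemma~\ref{lem:module} to $(f^-,\varepsilon)$ with lower names and to $(f^+,\varepsilon)$ with upper names, using a common $Q$. We distinguish the two sets of names by superscripts. Let $\mathcal R$ consist of all these rules, the comparison rule for $\nm{port}^-$ and $\nm{port}^+$, and the point rule $h_{\nm{neg}^-}(\one)=(1,1)$.

\begin{lemma}\label{lem:sound}
For every solution of $\mathcal R$, the set $U=\{i:\alpha_{\nm{pos}^-}(2^i\one)=1\}$ is stable.
\end{lemma}

\begin{proof}
Let $\beta$ be the indicator function of $U$. The point rule and Lemma~\ref{lem:module}(i) give $0\notin U$. Fix $i$, and write $h_{\nm{pos}^+}(2^{2i}\one)=(\alpha,\ 2^{2i}c)$. For $v=[i,k,e]$, apply the comparison rule with $x=x'=2^v\one$. Since all heights are nonnegative, Lemma~\ref{lem:module}(i) gives
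\[
4^v\bigl(\beta(f^-(v))\oplus e\bigr)\le 2^vc+4^v(\alpha\oplus e).
\]
For all sufficiently large $k$ we have $2^v>c$, and hence $\beta(f^-(v))\oplus e\le\alpha\oplus e$. Taking $e=0$ and $e=1$, we obtain $\beta(i)\le\alpha\le\beta(\rho(i,k))$ for all sufficiently large $k$.
\end{proof}

The converse must deal with all of $\N^3$, including the copies of the computation indexed by $K>1$. This is where the coding by powers of two is used.

\begin{lemma}\label{lem:complete}
The rules $\mathcal R$ have a solution in which $h_{\nm{pos}^-}(2^j\one)=(1,2^j)$ for every $j\in U^*$.
\end{lemma}

\begin{proof}
Let $\beta^-$ be the indicator function of $U^*$. Put $\beta^+(2i)=\beta^-(i)$ and $\beta^+(2i+1)=0$, and let
\[
\theta^\pm(v)=\beta^\pm(f^\pm(v))\oplus\varepsilon(v).
\]
Two properties will be needed. First, $\theta^-(v)=0$ unless $v$ is a power of two, because $0\notin U^*$. Second, for each $i$, stability gives $\theta^-(v)\le\theta^+(v)$ for all but finitely many $v$ with $f^+(v)=i$. (If $i$ is odd, there is at most one such $v$.)

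For the lower names, use Lemma~\ref{lem:module}(ii) with $\beta^-$ and $c\equiv1$, and set the free values of $h_{\nm{port}^-}$ to $(0,0)$. The point rule and the required values of $h_{\nm{pos}^-}$ then hold. Moreover, $z_{\nm{port}^-}(x)\le B(x_1)$ for all $x$, where
\[
B(u)=u+\max\bigl(\{0\}\cup\{4^w\theta^-(w):w\in\N,\ 2^w\le u\}\bigr).
\]
The function $B$ is nondecreasing. It therefore suffices to solve the upper rules so that $z_{\nm{port}^+}(x)\ge B(x_1)$ for all $x$.

Set the free values of $h_{\nm{port}^+}$ to $(0,B(x_1))$. By Lemma~\ref{lem:module}(ii) with $\beta^+$, it remains to find, for each $i$ and each $K\ge1$, an integer $c(i,K)\ge0$ such that
\begin{equation}\label{eq:need}
c(i,K)\,2^vK+4^v\theta^+(v)\ge B(2^vK)
\qquad\text{whenever }f^+(v)=i .
\end{equation}

Fix $i$ and $K$. All but finitely many $v$ with $f^+(v)=i$ are powers of two that satisfy $K<2^v$ and $\theta^-(v)\le\theta^+(v)$. Take such a $v$, and suppose that $\theta^-(w)=1$ and $2^w\le2^vK$. Then $w$ is a power of two smaller than $2v$, so $w=v$ or $w\le v/2$. In the first case $4^w\le4^v\theta^+(v)$, and in the second $4^w\le2^v$. Hence
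\[
B(2^vK)\le 2\cdot2^vK+4^v\theta^+(v),
\]
and \eqref{eq:need} holds for this $v$ as soon as $c(i,K)\ge2$. Increasing $c(i,K)$ takes care of the finitely many other $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be given by Proposition~\ref{prop:rules} for $\mathcal R$ and $s^*=\nm{pos}^-$. Let $S=\iota(T)$ be given by Lemma~\ref{lem:sorts}. The rules are solvable by Lemma~\ref{lem:complete}, so $S\in\Maj$. For $j\in\N$, put
\[
S_j=\iota(T_{2^j})=S\bigl[P(5\cdot2^j+1)+o,\ P(5\cdot2^j+4)+o\bigr].
\]
Then $S_j\in\Maj$ if and only if $\mathcal R$ has a solution with $h_{\nm{pos}^-}(2^j\one)=(1,2^j)$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete} and the maximality of $U^*$, this holds if and only if $j\in U^*$. The problem in (i) is thus $\Sigma^1_1$-hard. It belongs to $\Sigma^1_1$ because being a majority polymorphism of $S[a,b]$ is an arithmetical property of an operation.

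Any majority polymorphism of $S_j$ computes a majority family of $T_{2^j}$, then a solution of $\mathcal R$, and then a stable set containing $j$. The last assertion of Lemma~\ref{lem:stable} therefore gives (ii).

For (iii), let $Y$ be the set in (i). Let $Y'$ be the set of pairs $(a,b)$ such that every set primitively positively definable from $S[a,b]$ is $2$-decomposable. Then $Y\subseteq Y'$ by Proposition~\ref{prop:known}. For given $a,b$ and a given defining formula, $2$-decomposability is a Presburger sentence. By (F1), the complement of $Y'$ is computably enumerable. Since $Y$ is not arithmetical, $Y\ne Y'$.
\end{proof}

Statement (iii) shows that the finite-domain equivalence of~\cite{JCC98} does not extend to $\Z$, even for U3VPI sets. That equivalence is quoted for $\Z$ in \cite[Theorem~2.8]{KMYY24}. Only its valid direction is used there and in~\cite{KMYY26}.

\section{The place of majority-closedness in the hierarchy}\label{sec:hier}

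We compare $\Maj$ with the other classes, first for finite systems and then for arbitrary sets.

\subsection{Finite linear systems}

\begin{proposition}\label{prop:dec}
For each class of the hierarchy other than $\Maj$, it is decidable whether the integer solution set $S$ of a given finite system with integer data belongs to that class.
\end{proposition}

\begin{proof}
The set $S$ always lies in $\cls{Linear}$ and $\cls{HF}$. Membership in $\cls{Median}$, $\cls{DMP}$, and $\cls{2Dec}$ is expressed by Presburger sentences. By Proposition~\ref{prop:known}, so is membership in $\cls{SVPI}$, $\cls{DC}$, and $\cls{UTVPI}$.

For $\cls{IC}$, let $y,z\in S$, and let $J$ be the set of coordinates in which $y+z$ is odd. The midpoint condition says that $\lfloor(y+z)/2\rfloor+F\subseteq S$ for some $F\subseteq\{0,1\}^J$ whose convex hull contains the center of that cube. There are finitely many pairs $(J,F)$, so this too is a Presburger condition.

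Finally, $\conv(S)$ is a rational polyhedron that can be computed from the system \cite[Chapters 16 and 23]{Sch86}. Its projections are rational polyhedra and hence closed. Thus $\Psi(S)$ is defined by a finite system that can be computed, and $S=\Psi(S)$ is a Presburger sentence. Now apply (F1).
\end{proof}

In dimension two every linear system is TVPI, so its integer solution set is majority-closed. We do not know the least dimension in which majority-closedness of finite systems becomes undecidable.

\subsection{Arbitrary sets}

Give $2^{\Z^n}$ the product topology. Without the restriction to linear systems, dimension two already separates $\Maj$ from the other classes.

\begin{theorem}\label{thm:borel}
For every $n\ge2$, the class $\Maj$ is a complete analytic subset of $2^{\Z^n}$, and hence is not Borel. Every other class of the hierarchy is Borel.
\end{theorem}

\begin{proof}
A point lies in $\overline{\conv}(S)$ exactly when, for each $k\ge1$, it is within distance $1/k$ of the convex hull of a finite subset of $S$. Together with Proposition~\ref{prop:known}, this describes every other class using only quantifiers over countable sets. These classes are therefore Borel. The class $\Maj$ is analytic by its definition.

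The trees in $\N^{<\N}$ with an infinite branch form a complete analytic set \cite[Theorem~27.1]{Kec95}. We reduce this set continuously to $\Maj$. Appending zero coordinates does not affect majority-closedness, so we may take $n=2$.

Given a nonempty tree $\mathcal T$, let $\mathcal T^0=\mathcal T$, and let each of $\mathcal T^1,\mathcal T^2,\mathcal T^3$ be the ray $\{0^k:k\in\N\}$. Form a digraph with vertices $(i,\sigma)$ at level $|\sigma|$ for $\sigma\in\mathcal T^i$, and four sinks $t_0,\dots,t_3$ at level $-1$. Each nonroot tree vertex has an arc to its parent. The root $(i,\emptyset)$ has an arc to $t_j$ unless $i=j\ne0$. A fixed injection of all possible vertices into $\Z$ makes the arc set a subset $R\subseteq\Z^2$, which depends continuously on $\mathcal T$.

Suppose that $g$ is a majority polymorphism of $R$, and put
\[
w_k=g\bigl((1,0^k),(2,0^k),(3,0^k)\bigr).
\]
For $j=1,2,3$, two of the roots $(1,\emptyset),(2,\emptyset),(3,\emptyset)$ have an arc to $t_j$, and the third has an arc to $t_0$. Hence $w_0$ has arcs to $t_1,t_2,t_3$, which forces $w_0=(0,\emptyset)$. Each $w_{k+1}$ has an arc to $w_k$, so $\mathcal T$ has an infinite branch.

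Conversely, let $\xi$ be an infinite branch. For indices in $\{0,1,2,3\}$, let $m$ return the repeated index if there is one, and $0$ otherwise. Let $g$ be the median if some argument is not a vertex, and define it on vertices as follows.
\begin{itemize}
\item If the levels are distinct, return the first argument. If exactly two levels agree, return the first of those two arguments.
\item On three sinks, apply $m$ to the indices.
\item On three vertices at level $k\ge0$, return $(0,\xi|_k)$ if they lie in three different trees. If exactly two lie in one tree, return the first of those two. If all lie in one tree, return the second argument if its common prefix with the third is longer than its common prefix with the first, and return the first argument otherwise.
\end{itemize}
This is a majority operation. Every arc lowers the level by one, so triples of arcs with unequal levels are mapped to arcs.

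At a common level $k\ge1$, the operation commutes with taking parents. The only case to check is that of a single tree. There the choice can change only from the second argument to the first, and only when these two have the same parent.

On roots and on sinks, $g$ acts as $m$. Suppose that $m$ returned the same nonzero index on both sides of three arcs from roots to sinks. That index would occur twice on each side, so one of the arcs would have $i=j\ne0$, which is impossible. Hence $g$ preserves $R$.
\end{proof}

\end{document}
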